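# Bond Dimension Hierarchy Theorem for Activated Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the bond dimension of an activated Matrix Product State (MPS) can be traded for more hidden units or a larger kernel. For every $D$ we construct a boolean function of $n$ bits that is computed by one unit of bond dimension $D+1$, while every network of bond dimension $D$ needs total output weight $2^{\Omega(n/D^2)}/n^4$. The smaller units may use arbitrary kernels, arbitrary real tensors, arbitrary activations of bounded variation, and a different ordering of the sites in each unit. We then show that a separation persists on uniformly random inputs, for a target that has no activation. For every $D\ge2$, a product of rotations in $SO(D+1)$ has correlation at most $\exp(-n^{c})$ with every normalized Lipschitz function of an MPS of bond dimension $D$. Finally, we interpret this bound in terms of the equivalent one-hidden-layer neural networks.

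## 1 Introduction

### 1.1 Background

An MPS model sends each input coordinate through a kernel function and contracts the results with a chain of tensors (Stoudenmire and Schwab, 2016). Guo and Draper (2021) proposed summing sigmoidal functions of such contractions. They studied the universality of this *activated MPS* and rewrote it as a one-hidden-layer neural network on the feature space of the kernel. They also asked which parameter of the model matters most. Because the bond indices can be contracted before the input is seen, they argued that the kernel is the essential one, and that the bonds bring no particular advantage in learning tasks.

Without activations, such questions can be answered by matrix rank. This is how tensor trains and hierarchical formats were separated from sums of product states (Cohen et al., 2016; Khrulkov et al., 2018). The method also covers models in which multiplication is replaced by a rectifier operation (Khrulkov et al., 2019). It does not apply to an activated MPS, because one sigmoid of a product state can already have exponential rank.

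The closest results that allow a threshold come from complexity theory. Goldmann et al. (1992) found a quadratic threshold function that is hard for majorities of ordinary threshold gates. Hatami et al. (2020) found a matrix of sign-rank three with exponentially small discrepancy. In our terms, both results concern approximating units of bond dimension one. Chattopadhyay et al. (2019) obtained an infinite hierarchy of inner product oracles, with jumps in the dimension between its levels.

For linear recurrent networks, Shakerinava et al. (2026) and Rochau (2027) characterize the finite groups that diagonal or small-block models can track. Those criteria concern a fixed model that must be correct at all lengths.

### 1.2 Our Contributions

We prove two separations between bond dimensions $D$ and $D+1$. To our knowledge, they are the first such separations for general $D$ in the presence of activations.

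Theorem 5 is exponential and places no restriction on the tensors. Its proof shows that the bond dimension is still visible after activation, through the rate of decay of the Schmidt coefficients. In particular, $D/(D+1)$ is the exact Rényi index below which a thresholded MPS of bond dimension $D\ge2$ can have volume-law entanglement (Corollary 7). For comparison, Paul (2025) proves a logarithmic entanglement bound for ordinary networks with few neurons, under analyticity assumptions.

The starting point for this proof is geometric discrepancy. Half-spaces on $N$ points in $\mathbb R^r$ have worst-case discrepancy of order $N^{1/2-1/(2r)}$ (Alexander, 1990; Matoušek, 1995). By Matoušek et al. (2020), factorization norms therefore distinguish consecutive dimensions across one fixed cut. We borrow the chaining argument behind the upper bound, and the Fourier method of Beck and Chen (1987) for the lower bound. What has to be added is a function computed by one MPS, together with one distribution that is hard across all balanced cuts simultaneously.

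Theorem 8 holds for the uniform distribution, and its target is a pure, translation-invariant MPS. This target has at most $D+1$ Schmidt coefficients at each bond, so a different argument is needed. We use three known ideas:

- Solovay–Kitaev commutators (Dawson and Nielsen, 2006) give spectral estimates (Dolgopyat, 2002; Varjú, 2013).
- A normalized matrix product either acts isometrically or loses rank, as in the purification of quantum trajectories (Maassen and Kümmerer, 2006).
- Restrictions can reduce the width of a branching program (Steinke et al., 2014).

### 1.3 Set-up of the Activated MPS Model

Contracting a tensor with its kernel gives a matrix $A_i(x)=\sum_sA_i^s\phi_i^s(x)$. We allow arbitrary real matrix-valued functions $A_i$, so every kernel of every dimension is covered. An *open MPS* of bond dimension $D$ is a function

$$P(\mathbf x)=A_1(x_{\pi(1)})A_2(x_{\pi(2)})\cdots A_n(x_{\pi(n)}). \tag{1}$$

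Here $\pi$ is an ordering of the sites, $A_1$ is a row, $A_n$ is a column, and the inner dimensions are at most $D$. A *periodic MPS* is the trace of such a product of $D\times D$ matrices. An *activated MPS* is a sum

$$\Psi(\mathbf x)=\sum_{l=1}^m\sigma_l(P_l(\mathbf x)). \tag{2}$$

Output weights and intercepts are absorbed into the functions $\sigma_l$. Each unit has its own tensors and its own ordering. The model of Guo and Draper, whose units share all but one tensor, is a special case.

Let $\|\sigma\|$ be the sum of $\sup|\sigma|$ and the total variation of $\sigma$. The *weight* of (2) is $\sum_l\|\sigma_l\|$. For logistic units $c_l\sigma(P_l+b_l)$, the weight is $2\sum_l|c_l|$.

A *cut* is a set $S$ of sites, and it is *balanced* if $n/3\le|S|\le2n/3$. The rank of $P$ across $S$ is the rank of the matrix $P(\mathbf x_S,\mathbf x_{S^c})$. An open MPS of bond dimension $D$ has rank at most $D$ across the middle cut of its ordering, and a periodic one has rank at most $D^2$. A binary tree tensor network of bond dimension $D$ has rank at most $D$ across some balanced cut.

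Unless a measure is indicated, $\mathbb E$ refers to uniformly random inputs. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $e(t)=e^{2\pi it}$.

## 2 Hierarchy for Boolean Functions

In this section $\mathbf x\in\{0,1\}^n$, and $c,C$ are positive absolute constants that may change from line to line.

For a function $h$ and a cut $S$, let $\|h\|_{S,p}$ be the Schatten $p$-norm of the matrix $2^{-n/2}h(\mathbf x_S,\mathbf x_{S^c})$, that is, the $\ell^p$ norm of its singular values. Then $\|h\|_{S,2}^2=\mathbb Eh^2$, and for conjugate exponents $p,p'$,

$$|\mathbb E\,hh'|\le\|h\|_{S,p}\|h'\|_{S,p'}. \tag{3}$$

We first bound one of these norms for activated units. We then construct a function that is hard for everything of small norm.

### 2.1 Schmidt Coefficients of Activated MPS

We use the packing theorem of Haussler (1995). Suppose a family of $\{0,1\}$-valued functions has VC dimension at most $r$, and its members are pairwise at $L^1$ distance at least $\varepsilon\in(0,1]$ for some probability measure. Then it has at most $e(r+1)(2e/\varepsilon)^r\le(30/\varepsilon)^r$ members.

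**Lemma 1.** *Let $P_1,\dots,P_k$ have rank at most $r\ge1$ across $S$, and let $p=2r/(r+1)$. Then*

$$\Big\|\prod_{i=1}^k\sigma_i(P_i)\Big\|_{S,p}\le(8n+16)^k\prod_{i=1}^k\|\sigma_i\|.$$

*Proof.* Let $X=\{0,1\}^S$ and $Y=\{0,1\}^{S^c}$. For a matrix $H$ on $X\times Y$, define the norm

$$\|H\|_*=\sup_{\nu,\nu'}\big\|\operatorname{diag}(\sqrt\nu)\,H\operatorname{diag}(\sqrt{\nu'})\big\|_p,$$

where $\nu,\nu'$ range over probability measures on $X,Y$. This norm dominates $\|\cdot\|_{S,p}$, and the all-ones matrix has norm $1$.

If $t_1<\dots<t_N$ are the values of $P$, then

$$\sigma(P)=\sigma(t_1)+\sum_{j<N}(\sigma(t_{j+1})-\sigma(t_j))\,\mathbf 1[P>t_j].$$

It therefore suffices to prove

$$\|h\circ H\|_*\le(8n+16)\|H\|_*$$

for $h(u,v)=\mathbf 1[\langle a_u,b_v\rangle>t]$ with $a_u,b_v\in\mathbb R^r$, where $\circ$ is the entrywise product.

The rows of $h$ have VC dimension at most $r$. Indeed, any $r+1$ of the vectors $b_v$ satisfy a nontrivial relation $\sum\lambda_vb_v=0$. If they were shattered, some $a$ would select exactly the points with $\lambda_v>0$, and some $a'$ exactly those with $\lambda_v<0$. This would give $\sum\lambda_v\langle a-a',b_v\rangle>0$, a contradiction.

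Fix $\nu,\nu'$. For $0\le\ell\le n$, let $\mathcal N_\ell$ be a maximal $2^{-\ell}$-separated set of rows in $L^1(\nu')$. Let $\mathcal N_{n+1}$ consist of all rows. Then $|\mathcal N_\ell|\le(30\cdot2^\ell)^r$ for every $\ell$, the last level because $|X|\le2^n$.

Give each $g\in\mathcal N_\ell$ a parent $g'\in\mathcal N_{\ell-1}$ at distance at most $2^{1-\ell}$, with $g'=0$ when $\ell=0$. Let $X_g$ be the set of $u$ whose row has ancestor $g$ at level $\ell$. Telescoping gives

$$h=\sum_{\ell=0}^{n+1}h_\ell,\qquad h_\ell(u,v)=\sum_{g\in\mathcal N_\ell}\mathbf 1[u\in X_g]\,(g-g')(v).$$

The vector $g-g'$ has entries in $\{0,\pm1\}$, and its support has measure at most $2^{1-\ell}$. So the block of $\operatorname{diag}(\sqrt\nu)(h_\ell\circ H)\operatorname{diag}(\sqrt{\nu'})$ with rows in $X_g$ has Schatten norm at most $(\nu(X_g)2^{1-\ell})^{1/2}\|H\|_*$.

These blocks have disjoint rows, so their Gram matrices add. For positive semidefinite matrices and $p\le2$, we have $\operatorname{tr}(A+B)^{p/2}\le\operatorname{tr}A^{p/2}+\operatorname{tr}B^{p/2}$ (McCarthy, 1967). The $p$-th power of the norm at level $\ell$ is therefore at most

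$$\|H\|_*^p\sum_g\big(\nu(X_g)2^{1-\ell}\big)^{\frac r{r+1}}\le\|H\|_*^p\,(2^{1-\ell})^{\frac r{r+1}}|\mathcal N_\ell|^{\frac1{r+1}}\le60^{p/2}\|H\|_*^p.$$

There are $n+2$ levels, and $\sqrt{60}<8$. $\square$

### 2.2 Construction of the Boolean Function

Assume $n\ge10^6r^2$, and put $d=r+1$. By Bertrand's postulate, there is a prime $M$ with

$$\tfrac12\,2^{n/(10^4d)}\le M\le2^{n/(10^4d)}.$$

In particular, $M>2^{12}$.

**Lemma 2.** *There are $a_1,\dots,a_n\in\{0,\dots,M-1\}^d$ such that, for every $S$ with $|S|\ge n/3$ and every $z\in\mathbb Z^d$,*

$$\Pr\Big[\sum_{i\in S}x_ia_i=z\Big]\le2M^{-d}.$$

*Proof.* By Fourier inversion modulo $M$, the probability is at most

$$M^{-d}\sum_{\xi\in\mathbb Z_M^d}\prod_{i\in S}|\cos(\pi\,\xi\cdot a_i/M)|.$$

It suffices to make every product with $\xi\ne0$ at most $M^{-d}$.

Choose the $a_i$ independently and uniformly. For $\xi\neq0$, the residues $\xi\cdot a_i$ are then independent and uniform. With $k=2^{12}<M$, the $2k$-th moment of each cosine is $4^{-k}\binom{2k}k\le2^{-6}$. By Markov's inequality, a given pair $(S,\xi)$ fails with probability at most $M^{2kd}2^{-2n}$. The total failure probability is at most $M^{8193d}2^{-n}<1$. $\square$

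Write $a_i=(u_i,t_i)$, where $u_i\in\mathbb Z^r$ is a row vector, and let $L=nM$. For a diagonal $r\times r$ matrix $J$ with diagonal entries $\pm1$, define

$$q(y)=yJy^\top,\qquad Q(\mathbf x)=\sum_ix_it_i-\frac1L\,q\Big(\sum_ix_iu_i\Big). \tag{4}$$

Our function is $f=\operatorname{sgn}(Q-\theta)$, where $\theta$ is not a value of $Q$.

**Lemma 3.** *If $r=D$, then $f=\operatorname{sgn}(P^*+b)$ for some $b\in\mathbb R$ and an open MPS $P^*$ of bond dimension $D+1$. If $r=D^2$, then for a suitable $J$ the same holds with a periodic MPS of bond dimension $D+1$.*

*Proof.* With $c_i=t_i-q(u_i)/L$, we have

$$Q=\sum_ic_ix_i-\frac2L\sum_{i<j}x_ix_j\,u_iJu_j^\top.$$

In the open case, take

$$A_i(x_i)=I+x_i\begin{pmatrix}\delta^2c_i&\delta u_i\\-\frac{2\delta}LJu_i^\top&0\end{pmatrix}.$$

As $\delta\to0$, the upper left entry of $A_1\cdots A_n$ is $1+\delta^2Q+O(\delta^3)$.

In the periodic case, the form $\operatorname{tr}(EE')$ is nondegenerate on the traceless matrices of size $D+1$. These matrices form a space of dimension at least $D^2$. So there are traceless $E_1,\dots,E_r$ with $\operatorname{tr}(E_jE_k)=J_{jk}$ for some $J$ as above. Take

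$$A_i(x_i)=I+x_i\Big(\delta\sum_ju_{ij}E_j-\frac{\delta^2Lc_i}{2(D+1)}I\Big).$$

Then $-\operatorname{tr}(A_1\cdots A_n)=-(D+1)+\frac L2\delta^2Q+O(\delta^3)$.

There are finitely many inputs, so in both cases a sufficiently small $\delta$ works. $\square$

**Example (the first level).** For $D=1$, the function $f$ reports on which side of a parabola a subset sum of planar vectors lies. An ordinary neuron $\sigma(w\cdot\mathbf x+b)$ is a function of the product state $\prod_ie^{w_ix_i}$. Ordinary sigmoidal networks with one hidden layer therefore have bond dimension one.

### 2.3 The Hierarchy Theorem

The hard distribution is concentrated near the surface $Q=\theta$. The curvature of that surface enters through van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2): a real quadratic polynomial $g$ with $|g''|=\lambda>0$ satisfies

$$\Big|\sum_{y=0}^{L-1}e(g(y))\Big|\le C(L\lambda^{1/2}+\lambda^{-1/2}). \tag{5}$$

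**Lemma 4.** *Let $\frac{2r}{r+1}\le p<\frac{2(r+1)}{r+2}$. Put $\omega=2/p-1$ and $\eta=d\omega-1$. For every $J$, there are a threshold $\theta$ and a probability measure $\mu$ on $\{0,1\}^n$ such that*

$$|\mathbb E_\mu fh|\le Cn^3M^{-\eta/2}\|h\|_{S,p}$$

*for every function $h$ and every balanced cut $S$.*

*Proof.* Note that $\omega\le1/r$ and $0<\eta\le1/r$. Let

$$\psi(s)=s\Big(\frac{\sin(\pi s/4)}{\pi s/4}\Big)^4.$$

Then $s\psi(s)\ge0$, and $\hat\psi(\tau)=\int\psi(s)e(-\tau s)\,ds$ is supported in $[-\frac12,\frac12]$. Since $\psi$ is odd and $s\psi(s)$ is integrable, $|\hat\psi(\tau)|\le C|\tau|$.

For $j\ge1$, let $\psi_j$ be the part of $\psi$ with frequencies $2^{-j-1}<|\tau|\le2^{-j}$. Then $\psi=\sum_j\psi_j$ uniformly, and $\int\psi_j^2\le C2^{-3j}$. Put $W_j=\psi_j(Q-\theta)$.

*The operator norm of $W_j$.* On $\mathbb Z^r\times\mathbb Z$, define

$$w_j(y,t)=\mathbf 1\big[y\in\{0,\dots,L-1\}^r\big]\,\psi_j(t-q(y)/L-\theta).$$

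Thus $W_j=w_j(z_S+z_{S^c})$, where $z_S=\sum_{i\in S}x_ia_i$. The Fourier transform of $w_j$ on $[-\frac12,\frac12]^d$ is

$$\hat w_j(\xi,\tau)=\hat\psi_j(\tau)\,e(-\tau\theta)\prod_{k=1}^r\sum_{y=0}^{L-1}e\big(-\xi_ky-J_{kk}\tau y^2/L\big).$$

By (5), each sum has modulus at most $C\sqrt{L/|\tau|}$.

Let $g(\mathbf x_S)$ and $g'(\mathbf x_{S^c})$ have mean square $1$. Set $G(z)=\mathbb E\,g\,\mathbf 1[z_S=z]$, and define $G'$ in the same way. Cauchy–Schwarz and Lemma 2 give $\sum_zG(z)^2\le2M^{-d}$, and likewise for $G'$. By Plancherel's theorem,

$$|\mathbb E\,gg'W_j|=\Big|\sum_{z,z'}G(z)G'(z')w_j(z+z')\Big|\le2M^{-d}\|\hat w_j\|_\infty.$$

Hence, for every $\theta$ and every balanced $S$,

$$\|W_j\|_{S,\infty}\le\lambda_j:=CM^{-d}2^{-j}(CL2^j)^{r/2}.$$

The conjugate exponent of $p$ is $p'=2/(1-\omega)$, and $\|\cdot\|_{p'}\le\|\cdot\|_\infty^\omega\|\cdot\|_2^{1-\omega}$. Therefore

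$$\|\psi(Q-\theta)\|_{S,p'}\le B(\theta):=\sum_j\lambda_j^\omega\,(\mathbb EW_j^2)^{(1-\omega)/2}. \tag{6}$$

The right side does not depend on $S$.

*The choice of $\theta$.* We have $|Q|\le(r+1)L$. Let $\theta$ be uniform on $[-(r+2)L,(r+2)L]$, and put $Z(\theta)=\mathbb E|\psi(Q-\theta)|$. The average of $Z$ is at least $c/(rL)$. The average of $\mathbb EW_j^2$ is at most $C2^{-3j}/L$.

By Jensen's inequality and $r\omega\le1$, the average of $B$ is at most

$$\sum_j\lambda_j^\omega\,(C2^{-3j}/L)^{(1-\omega)/2}\le CM^{-1-\eta}L^{\eta/2}\sum_j2^{-j(1-\eta/2)}\le CM^{-1-\eta}L^{\eta/2}.$$

Since $L=nM$, a set of $\theta$ of positive measure satisfies $B(\theta)<Cn^3M^{-\eta/2}Z(\theta)$. Choose one that is not a value of $Q$, and set

$$\mu(\mathbf x)=2^{-n}|\psi(Q(\mathbf x)-\theta)|/Z(\theta).$$

Then $\mathbb E_\mu fh=\mathbb E[\psi(Q-\theta)h]/Z(\theta)$. The lemma follows from (3) and (6). $\square$

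**Theorem 5.** *For all $n\ge2$ and $D\ge1$, there are an open MPS $P^*$ of bond dimension $D+1$, a $\pm1$-valued function $f=\operatorname{sgn}(P^*+b)$, and a probability measure $\mu$ with the following property. If $P_1,\dots,P_k$ have rank at most $D$ across a common balanced cut, then*

$$\Big|\mathbb E_\mu\Big[f\prod_{i=1}^k\sigma_i(P_i)\Big]\Big|\le Cn^3(8n+16)^k\,2^{-cn/D^2}\prod_{i=1}^k\|\sigma_i\|.$$

*There is also a periodic $P^*$ of bond dimension $D+1$ for which this holds against rank $D^2$, with $2^{-cn/D^4}$ in place of $2^{-cn/D^2}$.*

*Proof.* Let $r=D$ in the open case and $r=D^2$ in the periodic case. If $n<10^6r^2$, the bound is trivial for large $C$. Otherwise, apply Lemmas 1, 3 and 4 with $p=2r/(r+1)$. Here $\eta=1/r$, and $M^{-1/(2r)}\le2\cdot2^{-cn/r^2}$. $\square$

### 2.4 Width, Depth and Entanglement

One logistic unit $\sigma(\lambda(P^*+b))$ approximates $(1+f)/2$ to any accuracy as $\lambda\to\infty$. Lowering the bond dimension by one has the following cost.

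**Corollary 6.** *Let $f$ be the function from the open case of Theorem 5. Let all units below be open MPS of bond dimension $D$.*

1. *If $f\Psi\ge\frac12$ everywhere, then $\Psi$ has weight at least $2^{cn/D^2}/(Cn^4)$.*
2. *Let $\Psi=\sum_{l=1}^m\sigma(P_l+b_l)$, where $\sigma$ is monotone, has constant sign, and has arbitrary scale. If $|\Psi-(1+f)/2|\le\frac14$ everywhere, then $m\ge2^{cn/D^2}/(Cn^4)$.*
3. *A decision tree that computes $f$ by queries $P>t$, with all the MPS in a common ordering, has depth at least $cn/(D^2\log n)-C$.*

*Parts 1 and 2 also allow binary tree tensor networks as units. All three parts hold in the periodic case, with $D^4$ in place of $D^2$.*

*Proof.* For part 1, we have $\mathbb E_\mu f\Psi\ge\frac12$. Apply Theorem 5 with $k=1$ to each unit, using that unit's own cut.

In part 2, all terms have the same sign, so each is at most $\frac54$ in absolute value. Truncating $\sigma$ at this height does not change $\Psi$. Then $2\Psi-1$ has weight at most $5m+1$, and part 1 applies.

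In part 3, a tree of depth $k$ writes $f$ as a signed sum of at most $2^k$ products of at most $k$ indicators. Each indicator has $\|\sigma\|=2$. Hence $1\le Cn^3(32n+64)^k2^{-cn/D^2}$. $\square$

Part 2 covers the model of Guo and Draper with monotone sigmoids, with no bound on any parameter. Part 3 covers an arbitrary deep network placed on top of $k$ thresholded MPS in a common ordering.

Every boolean function is a sum of $2^n$ bounded units of bond dimension one, and has a decision tree of depth $n$. For fixed $D$, part 1 is therefore optimal up to the constant in the exponent, and part 3 up to a factor $O(\log n)$. In the open case, the bounds in parts 1 and 2 remain superpolynomial for $D=o(\sqrt{n/\log n})$.

For a $\pm1$-valued $f$, let $\mathcal H_\alpha(f,S)$ be the Rényi entanglement entropy of the state $2^{-n/2}\sum_{\mathbf x}f(\mathbf x)|\mathbf x\rangle$ across $S$. It is nonincreasing in $\alpha$, and for $0<\alpha<1$ it equals $\frac{2\alpha}{1-\alpha}\log\|f\|_{S,2\alpha}$.

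**Corollary 7.** *Let $D\ge2$. If $f=\operatorname{sgn}(P+b)$ and $P$ has rank at most $D$ across $S$, then*

$$\mathcal H_\alpha(f,S)\le2D\log(24n+48)\qquad\text{for }\alpha\ge D/(D+1).$$

*For every $0<\alpha<D/(D+1)$, there are open MPS of bond dimension $D$ for which $\mathcal H_\alpha(f,S)=\Omega_{D,\alpha}(n)$ across every balanced cut.*

*Proof.* The upper bound is Lemma 1 with $\|\operatorname{sgn}\|=3$. For the lower bound, monotonicity lets us assume $\alpha\ge(D-1)/D$. Apply Lemmas 3 and 4 with $r=D-1$, $p=2\alpha$ and $h=f$. This gives $\|f\|_{S,2\alpha}\ge M^{\eta/2}/(Cn^3)$. $\square$

## 3 Average-Case Approximation of Pure MPS

The function in Section 2 uses an activation, and its hard inputs lie near the decision boundary. We now remove both features. In this section, constants may depend on $D$ and on the rotations $R_1,R_2$ introduced below.

### 3.1 Main Result and Preparation

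Fix $D\ge2$ and let $K=SO(D+1)$. Let $R_0=I$, and let $R_1,R_2$ generate a dense subgroup of $K$. Such pairs exist because $K$ is connected and semisimple (Kuranishi, 1951). For $\mathbf x\in\{0,1,2\}^n$, put

$$F(\mathbf x)=e_1^\top R_{x_1}R_{x_2}\cdots R_{x_n}e_1.$$

This is an open MPS of bond dimension $D+1$, and $|F|\le1$. The step distribution contains the identity and generates a dense subgroup, so the product converges in law to Haar measure (Kawada and Itô, 1940). Hence $\mathbb EF^2\to1/(D+1)$.

A *chain* of bond dimension $r$ is a product $\mathcal A(\mathbf x)$ as in (1), with inner dimensions at most $r$ and arbitrary outer dimensions. We write $\|\mathcal A\|_2^2=\mathbb E\|\mathcal A(\mathbf x)\|_F^2$.

We allow any unit $h=\varphi(\mathcal A)$, where $\varphi$ is real-valued and Lipschitz for the Frobenius norm. Define

$$\operatorname{size}(h)=|\varphi(0)|+\operatorname{Lip}(\varphi)\,\|\mathcal A\|_2.$$

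This includes sigmoid, ReLU and sine activations of open MPS. It includes periodic MPS through $\varphi=\sigma\circ\operatorname{tr}$, with the norm measured before the trace is taken.

**Theorem 8.** *There are $c,C>0$ such that every unit $h$ of bond dimension $D$, in any ordering, satisfies*

$$|\mathbb E\,hF|\le Ce^{-n^c}\operatorname{size}(h).$$

*Consequently, for large $n$, if a sum $\Psi=\sum_lh_l$ of such units satisfies $\mathbb E(\Psi-F)^2\le\frac12\mathbb EF^2$, then $\sum_l\operatorname{size}(h_l)\ge e^{n^c}/C$.*

The proof distinguishes two cases. If the chain has a long stretch of nearly orthogonal matrices, it loses track of the target there, because $\dim O(D)<\dim K$. Otherwise its long products are nearly singular, and fixing most variables lowers the bond dimension.

To run this induction, we need a quantity that behaves well under restriction. Define

$$\epsilon_r(m)=\sup\big\|\mathbb E\big[\varphi(\mathcal A(\mathbf x))\,\rho_1(x_1)\cdots\rho_m(x_m)\big]\big\|. \tag{7}$$

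The supremum is over:

- chains of length $m$ and bond dimension $r$, in the natural order, with $\|\mathcal A\|_2\le1$;
- $1$-Lipschitz functions $\varphi$ with $\varphi(0)=0$;
- maps $\rho_i(a)=R_ak_i$ with fixed $k_i\in K$.

By rescaling, the norm in (7) is at most $\epsilon_r(m)\|\mathcal A\|_2$ for an unnormalized chain.

Fixing some variables preserves the form of (7), apart from an irrelevant left factor in $K$. The norms of the restricted chains have average at most $\|\mathcal A\|_2$. In particular, $\epsilon_r(m)$ is nonincreasing in $m$.

### 3.2 Words that Smaller Matrices Cannot Detect

For a word $w$ in the free group on two letters, let $R(w)$ and $B(w)$ be its values at the pairs $(R_1,R_2)$ and $(B_1,B_2)$.

**Lemma 9.** *There are $\kappa,c_0,C_0>0$ with the following property. Let $1\le r\le D$, and let $B_1,B_2\in GL_r(\mathbb R)$ satisfy $\|B_a^{\pm1}\|\le1+\kappa$. For every $\Lambda\ge2$, there is a word $w$ of length at most $\Lambda^{C_0}$ with*

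$$\|B(w)-I\|\le e^{-\Lambda},\qquad\|R(w)-I\|\ge c_0.$$

*Proof.* Let $\mathcal Z$ be the center of $K$, which is finite. Every closed normal subgroup not contained in $\mathcal Z$ contains a connected simple factor of $K$. There are two such factors when $D=3$, and one otherwise. Each is connected and nonabelian, so it contains a commutator outside $\mathcal Z$.

Choose $c_0$ so that each factor contains a commutator at distance greater than $c_0$ from $\mathcal Z$. Let

$$\Omega=\{g\in K:\operatorname{dist}(g,\mathcal Z)\ge c_0\}.$$

*Squaring the error.* Let $g\in\Omega$. The conjugates of $g$ by the elements $R(\gamma)$ generate a subgroup whose closure is normal and noncentral. That closure contains a simple factor. So there are two finite products of such conjugates and their inverses whose commutator has distance greater than $c_0$ from $\mathcal Z$.

The same expressions work in a neighbourhood of $g$. Since $\Omega$ is compact, finitely many expressions suffice for all $g\in\Omega$.

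Now suppose $R(w)\in\Omega$ and $\|B(w)-I\|\le\varepsilon$. Substituting $w$ for $g$ gives a word $w'$ of length at most $C|w|$ with $R(w')\in\Omega$. If $\kappa\le1$ and $\varepsilon$ is small, the values at $B$ of the two products are within $C\varepsilon$ of $I$. We also have

$$\|XYX^{-1}Y^{-1}-I\|\le2\|X-I\|\,\|Y-I\|\,\|X^{-1}\|\,\|Y^{-1}\|.$$

Thus there are constants $C'\ge1$ and $0<\varepsilon_0\le1/(eC')$ such that $\|B(w')-I\|\le C'\varepsilon^2$ whenever $\varepsilon\le\varepsilon_0$.

*The first word.* Let $U_1,U_2\in O(r)$, and let $\Gamma$ be the closed subgroup of $O(r)\times K$ generated by $(U_1,R_1)$ and $(U_2,R_2)$. It projects onto $K$, so

$$\dim\Gamma\ge\dim K>\dim O(r).$$

Hence $\{g:(I,g)\in\Gamma\}$ is a closed normal subgroup of $K$ of positive dimension, and it contains a simple factor. Some word $w$ therefore has $\|U(w)-I\|<\varepsilon_0$ and $R(w)\in\Omega$.

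This word also works for all pairs near $(U_1,U_2)$. By compactness of $O(r)^2$ and polar decomposition, if $\kappa$ is small, every admissible pair $(B_1,B_2)$ has such a word of bounded length.

Starting from this word, square the error $j=\lceil\log_2\Lambda\rceil$ times. The error becomes at most $e^{-2^j}$, and the length is at most $C^{j+1}$. $\square$

### 3.3 Nearly Orthogonal Chains

**Lemma 10.** *There is $C_1$ with the following property. Let $\Lambda\ge2$, $T=\lceil\Lambda^{C_1}\rceil$ and $1\le r\le D$. Suppose the $r\times r$ matrices $A_i(a)$ satisfy $\|A_i(a)^{\pm1}\|\le1+1/T$. Then, for $\varphi$ and $\rho_i$ as in (7),*

$$\big\|\mathbb E\big[\varphi(A_1(x_1)\cdots A_T(x_T))\,\rho_1(x_1)\cdots\rho_T(x_T)\big]\big\|\le e^{-\Lambda}.$$

*Proof.* The constants in this proof do not depend on $C_1$, which we take large.

Products of consecutive $A_i$, and their inverses, have norm at most $e$. Fix a compactly supported Lipschitz function $\chi$ on $\mathbb R^{r\times r}$ that equals $1$ on $\{\|X\|\le e\}$.

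We work in the Lebesgue space $L^2(\mathbb R^{r\times r})$ of functions whose values are $(D+1)\times(D+1)$ matrices, with the Frobenius norm on the values. Define

$$(\mathcal U_{i,a}H)(X)=\rho_i(a)H(XA_i(a)),\qquad H_T=\chi\varphi I,\qquad H_{i-1}=\frac13\sum_a\mathcal U_{i,a}H_i.$$

The expectation in the lemma is $H_0(I)$. Every $H_i$ is $C$-Lipschitz and is supported in a ball of radius $C$. A change of variables gives $\|\mathcal U_{i,a}^{\pm1}\|\le1+C/T$.

Suppose $\|H_0(I)\|>e^{-\Lambda}$. The Lipschitz bound gives $\|H_0\|_{L^2}\ge e^{-C\Lambda}$. Since $\|H_0\|_{L^2}\le C\|H_i\|_{L^2}$, a bound of the same form holds for every $H_i$. Also $\|H_T\|_{L^2}\le C$, so some $i$ satisfies

$$\|H_{i-1}\|_{L^2}\ge e^{-C\Lambda/T}\|H_i\|_{L^2}.$$

Write $H=H_{i-1}$. The variance identity gives

$$\frac13\sum_a\|\mathcal U_{i,a}H_i-H\|_{L^2}^2=\frac13\sum_a\|\mathcal U_{i,a}H_i\|_{L^2}^2-\|H\|_{L^2}^2\le\frac{C\Lambda}T\|H\|_{L^2}^2.$$

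Consequently, $\mathcal V_a=\mathcal U_{i,a}\mathcal U_{i,0}^{-1}$ and its inverse move $H$ by at most $C\sqrt{\Lambda/T}\,\|H\|_{L^2}$.

Put $B_a=A_i(a)A_i(0)^{-1}$. Since $\rho_i(a)\rho_i(0)^{-1}=R_a$, a word in $\mathcal V_1,\mathcal V_2$ acts by

$$(\mathcal V_wH)(X)=R(w)H(XB(w)).$$

For $|w|\le T$, telescoping gives

$$\|\mathcal V_wH-H\|_{L^2}\le C|w|\sqrt{\Lambda/T}\,\|H\|_{L^2}. \tag{8}$$

Take $w$ from Lemma 9 with parameter $C''\Lambda$, where $C''$ is a large constant, and put $g=R(w)$. Averaging over Haar measure gives

$$\int_K\|(kgk^{-1}-I)H\|_{L^2}^2\,dk=\frac{\|g-I\|_F^2}{D+1}\|H\|_{L^2}^2\ge\frac{c_0^2}{D+1}\|H\|_{L^2}^2.$$

Words of bounded length give a net in $K$ of any fixed precision. So a conjugate $w'$ of $w$ by a word of bounded length satisfies

$$\|R(w')H-H\|_{L^2}\ge c\|H\|_{L^2},\qquad\|B(w')-I\|\le Ce^{-C''\Lambda}.$$

Because $H$ is Lipschitz with bounded support, $\|\mathcal V_{w'}H-R(w')H\|_{L^2}\le Ce^{-C''\Lambda}$. For large $C''$, this is at most $\frac c2\|H\|_{L^2}$.

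It follows that $\mathcal V_{w'}$ moves $H$ by at least $\frac c2\|H\|_{L^2}$. Since $|w'|\le C(C''\Lambda)^{C_0}$, this contradicts (8) when $C_1$ is large. $\square$

### 3.4 Reduction of the Bond Dimension

**Lemma 11.** *For each $0\le r\le D$, there is $\beta_r\ge1$ such that $\epsilon_r(m)\le e^{-\Lambda}$ whenever $\Lambda\ge2$ and $m\ge\Lambda^{\beta_r}$.*

*Proof.* A chain of length at least two and bond dimension zero vanishes, so we can take $\beta_0=1$.

Let $r\ge1$, and assume the result for $r-1$. Let $T$ be the length given by Lemma 10 for the parameter $\Lambda+r$. Set

$$\delta=\frac1{24rT^2},\qquad m'=\lceil(2\Lambda)^{\beta_{r-1}}\rceil,\qquad b=T\Big\lceil\frac{2\Lambda+\log m'}\delta\Big\rceil.$$

The length $m=m'+(m'-1)b$ is bounded by a fixed power of $\Lambda$. By monotonicity, it suffices to treat this length.

*Canonical form.* Pad all inner dimensions to $r$. For $2\le i\le m$, let

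$$N_i=\mathbb E(A_i\cdots A_m)(A_i\cdots A_m)^\top,$$

and let $N_{m+1}=I$. Replace $A_1$ by $A_1N_2^{1/2}$. For $i\ge2$, replace $A_i$ by $N_i^{-1/2}A_iN_{i+1}^{1/2}$, using pseudoinverses.

The product is unchanged, because the range of $A_i(a)N_{i+1}^{1/2}$ lies in the range of $N_i$. We now have $\mathbb E\|A_1\|_F^2\le1$, and $\mathbb EA_iA_i^\top\preceq I$ for $i\ge2$. In particular, for every fixed matrix $Y$,

$$\mathbb E\|YA_i\|_F^2\le\|Y\|_F^2\qquad(i\ge2). \tag{9}$$

For an interior site $i$, let $\Delta_i=\mathbb E|\det A_i|^{1/r}$, and let $s_1,\dots,s_r$ be the singular values of $A_i$. We have $\mathbb E\frac1r\sum_js_j^2\le1$. By the arithmetic-geometric mean inequality,

$$\Delta_i\le\mathbb E\frac1r\sum_js_j\le1,\qquad\mathbb E\frac1r\sum_j(s_j-1)^2\le2-2\Delta_i.$$

Call the site *good* if $\Delta_i\ge1-\delta$. At a good site, each of the three matrices has $|s_j-1|\le\sqrt{6r\delta}=1/(2T)$ for all $j$. Hence $\|A_i(a)^{\pm1}\|\le1+1/T$.

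*Case 1: there are $T$ consecutive good sites.* Write $\mathcal A=UXV$, where $X$ is the product over these sites. Once the other variables are fixed, the function $X\mapsto\varphi(UXV)$ vanishes at zero and has Lipschitz constant at most $\|U\|_F\|V\|_F$.

By independence and (9), this constant has average at most $\sqrt r$. Lemma 10 bounds the norm in (7) by $\sqrt r\,e^{-\Lambda-r}\le e^{-\Lambda}$.

*Case 2: there is no such stretch.* Keep the $m'$ sites $1,\,b+2,\,2b+3,\dots,m$. They are separated by gaps of $b$ interior sites. Let $G_j$ be the product over the $j$-th gap.

Each gap contains at least $b/T$ sites that are not good. So the least singular value of $G_j$ satisfies

$$\mathbb E\,s_{\min}(G_j)\le\mathbb E|\det G_j|^{1/r}=\prod_{i\text{ in the gap}}\Delta_i\le e^{-2\Lambda}/m'.$$

Choose an orthogonal projection $\Pi_j$ of rank $r-1$, depending only on the variables of that gap, such that $\|G_j-G_j\Pi_j\|=s_{\min}(G_j)$. Let $\mathcal A'$ be the product obtained by replacing every $G_j$ with $G_j\Pi_j$.

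Projections do not increase the Frobenius norm. By (9), every prefix of $\mathcal A'$ that ends at a kept site therefore has mean square norm at most $1$.

Make the replacements one at a time, from left to right. The $j$-th difference is a product of three independent factors: such a prefix, the matrix $G_j-G_j\Pi_j$, and a suffix of $\mathcal A$. Applying (9) to the suffix gives

$$\mathbb E\|\mathcal A-\mathcal A'\|_F\le\sum_j\mathbb E\,s_{\min}(G_j)\le e^{-2\Lambda}.$$

For fixed gap variables, $\mathcal A'$ is a chain of length $m'$ and bond dimension $r-1$. The norms of these chains have average at most $1$. So the norm in (7) is at most

$$\epsilon_{r-1}(m')+e^{-2\Lambda}\le2e^{-2\Lambda}\le e^{-\Lambda}.\qquad\square$$

**Proof of Main Theorem 8.** By the Erdős–Szekeres theorem, the ordering of the unit has a monotone subsequence of length $\lceil\sqrt n\rceil$. Fix all the other variables. If the subsequence is decreasing, transpose the chain. The restricted chain is now in the natural order, and the restricted product of rotations has the form in (7), up to a left factor in $K$.

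Write $\varphi=\varphi(0)+(\varphi-\varphi(0))$. The constant part is covered by (7) with the scalar chain $\mathcal A\equiv1$. Averaging over the fixed variables gives

$$|\mathbb E\,hF|\le\epsilon_D(\lceil\sqrt n\rceil)\operatorname{size}(h).$$

Lemma 11 now proves the first assertion, with $c=1/(2\beta_D)$.

For the second assertion, the error bound implies $\mathbb E\,\Psi F\ge\frac14\mathbb EF^2$. The right side tends to $1/(4(D+1))$, so summing the first assertion over the units completes the proof. $\square$

### 3.5 Consequence for the Equivalent Neural Networks

Choose a kernel whose three components are orthonormal for the uniform measure on $\{0,1,2\}$. Contracting the bonds of an open MPS gives $P_l=\langle W_l,\Phi(\mathbf x)\rangle$. Here $W_l$ is a first-layer weight vector of the equivalent network of Guo and Draper, and $\|P_l\|_2$ is its Euclidean norm. For a $1$-Lipschitz activation, the total size of $\sum_lc_l\sigma(P_l+b_l)$ is at most the path norm

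$$\sum_l|c_l|\big(|\sigma(b_l)|+\|W_l\|\big).$$

At bond dimension $D+1$, the target $F$ is a difference of two ReLU units with path norm at most $2$. At bond dimension $D$, in the same feature space, halving its mean square error requires path norm at least $e^{n^c}/C$.

If we place the three letters at $0,\frac12,1$ and interpolate the matrices linearly, $F$ becomes a continuous function on $[0,1]^n$ bounded by $1$. The same lower bound then applies to its uniform approximation on the cube within a small constant error.

Some dependence on size is necessary in Theorem 8. A product state can take a different value at every input in $\{0,1,2\}^n$, and an unrestricted Lipschitz activation can then interpolate any function on that set.

## 4 Conclusion

Bond dimension orders activated MPS into a strict hierarchy, and enlarging the kernel does not collapse it. For boolean functions, lowering a fixed bond dimension by one can cost an exponential factor in output weight, or in width when all terms have the same sign. For a pure MPS on uniformly random inputs, it can cost a stretched-exponential factor in path norm. The bonds thus remain important after they are contracted, because they determine which first-layer weights are available.

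Two stronger statements are not proved here. The first is an exponential lower bound on width when the output weights have unrestricted signs and magnitudes. The second is a version of Theorem 8 with a fully exponential bound, or one that covers threshold units with unrestricted tensors.
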